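\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib,parskip}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Pk}{\mathbb{P}_k}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\newcommand{\qed}{\hfill$\square$}

\title{Identifying Comprehensive Cohort Causal Effects When Both Treatment Choice and Trial Consent Are Nonignorable}
\author{Claude}
\date{Autonomous unpublished manuscript}

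\begin{document}
\maketitle

\begin{abstract}
A comprehensive cohort study runs a randomized controlled trial (RCT) alongside an observational study (OBS) of patients who decline randomization. The comprehensive cohort causal effect (CCCE) is usually identified by assuming that treatment choice or trial consent is ignorable, or by fixing an exponential tilt for one of these decisions as a sensitivity parameter. This paper shows that the two tilt models, each untestable alone, identify each other outside an explicit exceptional set. Both tilts may be arbitrary bounded functions of the potential outcome, and no instrument or shadow variable is needed. We characterize the identified set exactly. It is a single point whenever the propensity score is not a function of the conditional outcome distribution and, in the presence of confounding, for almost every choice mechanism once the covariates take three values. Recovering the tilts is a well-posed problem. We derive the efficient influence function and construct a $\sqrt n$-consistent, efficient estimator of the CCCE, allowing outcomes to be missing at random. We also obtain separate tests for confounding and for nonignorable consent, each valid when the other bias is present.
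\end{abstract}

\section{Introduction}

In a comprehensive cohort study \citep{olschewski}, eligible patients either consent to an RCT or enter a parallel OBS in which they choose their treatment. When the two arms disagree after covariate adjustment, there are two explanations. Treatment choice in the OBS may be confounded, or those who consent may differ from those who decline. The explanations lead to different values of the CCCE, the average causal effect in the whole cohort, and both may operate at once.

Earlier work takes one of two routes. The first rules out one explanation \citep{lu,parikh}. \citet{parikh} showed that, without further restrictions, the analyst must know which one to rule out. \citet{demirel} proposed diagnostics for the source of a discrepancy, with guarantees under a generative model in which a single source is active. The second route is sensitivity analysis. \citet{dahabreh} used an exponential tilt for consent. \citet{xu}, building on \citet{robins} and \citet{nabi}, used one for treatment choice and allowed missing outcomes. \citet{lanners} obtained bounds when both violations are limited by user-specified constants.

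Our starting point is the comparison of the two tilt models in \citet{xu}. By matching the means that the models imply, they obtain a curve along which a value of one sensitivity parameter determines the other. But each model specifies the entire conditional distribution of the potential outcome in the OBS. We show that matching these distributions typically leaves a single point, even when the shapes of both tilts are unknown. The identifying restriction is one that both models already make: on the log-odds scale, the effect of the potential outcome on the decision does not vary with the covariates. Under this restriction, the design reveals how much of a discrepancy is due to each source, and the CCCE can be estimated at the parametric rate with no sensitivity parameter.

The closest identification results come from the missing data literature. \citet{hirano} identified an additive nonignorable selection model from a representative refreshment sample. Our second sample, the RCT, is itself nonignorably selected. Surveys with callbacks have the same two-stage structure as our problem. There, \citet{alho} and \citet{miao} obtained identification by assuming that the outcome has the same effect at both stages, and the proof of \citet{miao} starts, as ours does, from the ratio of the two observed densities. They allow interactions with covariates and require equal tilts. We exclude interactions and let the tilts be unrelated, as is natural for two different decisions. Methods based on shadow variables or instruments \citep{dhault,sun} need exclusion restrictions, which we do not impose.

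Section~\ref{sec:id} sets out the model and the identification theorems. Section~\ref{sec:est} develops efficient estimation. Section~\ref{sec:alt} treats tilts of known shape and departures from the no-interaction restriction, and Section~\ref{sec:disc} discusses limitations. The Appendix contains the proofs.

\section{Notation, Estimands, and Identification}\label{sec:id}

\subsection{Notation and estimands}

We largely follow the notation of \citet{xu}. The covariates $X$ have law $F$. The indicator $R$ equals $1$ in the RCT and $0$ in the OBS, $T$ is a binary treatment, and $M=1$ when the outcome $Y$ is recorded. The data are $n$ independent copies of $\tO=(X,R,T,M,Y:M=1)$, with law $\tP$. Put
\[
g_r(x)=P(R=r\mid x),\qquad \pi_{t,r}(x)=P(T=t\mid R=r,x),\qquad \eta_1(x,r,t)=P(M=1\mid x,r,t).
\]
Given $(T=t,R=r,X=x)$, the outcome has distribution $F_{t,r}(\cdot\mid x)$, with density $f_{t,r}(y\mid x)$ relative to a probability measure $\nu$. The outcome may be discrete or continuous. Let $\mu_{t,r}(h;x)=\int h(y)f_{t,r}(y\mid x)\,d\nu(y)$. With potential outcomes $Y(t)$, the CCCE is $\Delta=\E[Y(1)-Y(0)]$.

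Identities between functions, and statements that a function is constant, hold almost everywhere. A function of $(x,y)$ is \emph{additive} if it is a function of $x$ plus a function of $y$. The operator $\cC h=h-\int h\,d\nu$ centers a function in $y$. We write $\cH=L_2(\nu)$ and $\cH_0=\cC\cH$. Unmarked norms and inner products are those of $L_2$, under $\nu$ or $F\times\nu$ as appropriate.

\subsection{Identification assumptions}

For $t=0,1$ we assume the following.
\begin{itemize}
\item[(A1)] \underline{Consistency}: $Y=Y(T)$ in both arms.
\item[(A2)] \underline{Positivity and boundedness}: $\nu$ has bounded support, and $\log g_r$, $\log\pi_{t,r}$, $\log\eta_1$ and $\log f_{t,r}$ are bounded.
\item[(A3)] \underline{Randomization}: $T\perp\{Y(t),X\}\mid R=1$, and the constant $\pi_{t,1}$ is known.
\item[(A4)] \underline{Unknown tilt for treatment choice}: For some bounded function $q_t$,
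\[
dF(y(t)\mid T=1-t,R=0,X)\ \propto\ e^{q_t(y(t))}\,dF(y(t)\mid T=t,R=0,X).
\]
\item[(A5)] \underline{Outcomes missing at random}: $M\perp Y\mid X,R,T$.
\item[(A6)] \underline{Unknown tilt for consent}: For some bounded function $q_t'$,
\[
dF(y(t)\mid R=0,X)\ \propto\ e^{q_t'(y(t))}\,dF(y(t)\mid R=1,X).
\]
\end{itemize}
The prime in $q_t'$ is a label. We center all tilts and collect them in $\xi=(q_0,q_0',q_1,q_1')\in\cH_0^4$. No unmeasured confounding means $q_t=0$, and exchangeability of the arms means $q_t'=0$. \citet{xu} impose either (A4) with $q_t=\gamma_ts_t$ or (A6) with $q_t'=\gamma_t's_t$, where the analyst supplies both the function $s_t$ and its coefficient.

By Bayes' rule, (A4) and (A6) say that the log odds of each decision are additive in $X$ and $Y(t)$. In particular, define
\[
w_t(x;q)=\frac{\pi_{t,0}(x)}{\pi_{1-t,0}(x)}\,\mu_{t,0}(e^{q};x),\qquad u_t=e^{q_t},\qquad w_t=w_t(\cdot\,;q_t).
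\]
Then
\[
\omega_t(x,y):=P(T=1-t\mid R=0,X=x,Y(t)=y)=\frac{u_t(y)}{u_t(y)+w_t(x)}.
\]
Among OBS patients who chose $1-t$, the density of $Y(t)$ is $\bar f_t=f_{t,0}u_t/\mu_{t,0}(u_t;x)$. Writing $\bar\mu_t(h;x)=\int h\bar f_t\,d\nu$, we have $\Delta=\E[\tau(X)]$, where
\begin{equation}\label{eq:tau}
\tau=\sum_{t=0}^1(2t-1)\Big[g_1\mu_{t,1}(Y)+g_0\big\{\pi_{t,0}\mu_{t,0}(Y)+\pi_{1-t,0}\bar\mu_t(Y)\big\}\Big]
\end{equation}
and the argument $x$ is suppressed. Assumption (A5) identifies $f_{t,r}$, so the CCCE is identified once $q_0$ and $q_1$ are.

Let $\rho_t=f_{t,1}/f_{t,0}$. For bounded centered functions $q$ and $q'$, define
\begin{equation}\label{eq:Gamma}
\Gamma_t(\tP;q,q')=\cC\Big[\log\rho_t(x,y)-\log\{e^{q(y)}+w_t(x;q)\}+q'(y)\Big].
\end{equation}
We call $(q,q')$ \emph{compatible} if $\Gamma_t(\tP;q,q')=0$. The compatible pairs are exactly the tilts of the full data laws that satisfy (A1)--(A6) and generate $\tP$ (Lemma~\ref{lem:compat}).

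\subsection{The identified set}

Let $J_t$ be the smallest closed interval containing the essential range of $u_t$. Call $(z,c)\in\mathbb R^2$ \emph{admissible} if $z\notin J_t$, $1+cz\neq0$, and $(v-z)^{-1}\neq c$ for all $v\in J_t$.

\begin{theorem}\label{thm:set}
Assume (A1)--(A6) and fix $t$.
\begin{enumerate}
\item[(i)] The function $\log\rho_t$ is additive if and only if $u_t$ or $w_t$ is constant. In that case, $q$ belongs to a compatible pair if and only if $q=0$ or $w_t(\cdot\,;q)$ is constant.
\item[(ii)] Suppose $\log\rho_t$ is not additive. The compatible pairs other than $(q_t,q_t')$ are exactly
\[
q=\cC\log\big|(u_t-z)^{-1}-c\big|,\qquad q'=q_t'-\cC\log|u_t-z|,
\]
where $(z,c)$ is admissible and satisfies
\begin{equation}\label{eq:exc}
\frac1{w_t(x)}=\frac{\E\big[\{u_t(Y(t))-z\}^{-1}\mid X=x,R=0\big]-c}{1+cz}\qquad\text{for almost every }x.
\end{equation}
For every $B<\infty$, only finitely many compatible pairs have $\|q\|_\infty\le B$.
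\end{enumerate}
\end{theorem}

The left side of \eqref{eq:exc} is the baseline odds of choosing $1-t$, an unrestricted function of $x$. The right side has two free parameters and does not involve $w_t$. Identification can therefore fail in case (ii) only through a coincidence.

Estimation needs slightly more than uniqueness. Let
\[
V_t(x)=w_t(x)\,\E[u_t(Y(t))\mid X=x,R=0].
\]
We call $\tP$ \emph{nondegenerate for $t$} if $(q_t,q_t')$ is the only compatible pair and neither $w_t$ nor $V_t$ is constant. We call it \emph{nondegenerate} if this holds for both treatments. The CCCE is then point identified.

\begin{theorem}\label{thm:id}
Assume (A1)--(A6) and fix $t$.
\begin{enumerate}
\item[(a)] Suppose that, for at least one $r\in\{0,1\}$, the propensity score $\pi_{t,0}(X)$ is not almost surely a measurable function of $F_{t,r}(\cdot\mid X)$. Then $\tP$ is nondegenerate for $t$.
\item[(b)] Fix $F$, the law of $Y(t)$ given $(X,R=0)$, the tilt $q_t'$, and a nonconstant tilt $q_t$. Let $\log w_t=\varphi_0+\sum_{j=1}^m\beta_j\varphi_j$, where all $\varphi_j$ are bounded, $\varphi_1,\dots,\varphi_m$ are linearly independent in $L_2(F)$, and $m\ge3$. Then $\tP$ is nondegenerate for $t$ for Lebesgue-almost every $\beta$.
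\item[(c)] With the same quantities fixed, suppose $X$ is binary and $\E[u_t(Y(t))^{-2}\mid X,R=0]$ is not constant. Then the tilts are not identified for a nonempty open set of values of $w_t$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:id} proves both theorems.

\noindent{\bf Remark 1:} Under (A6), the odds ratios between $X$ and $Y(t)$ are the same in both arms, however unrepresentative the RCT is. Any distortion of these odds ratios among patients who chose $t$ must come from their choice. The distortion is a cross ratio of values of $u_t$ and $-w_t$, so it determines these functions up to a common M\"obius transformation. The observed propensity score then rules out every nontrivial transformation unless \eqref{eq:exc} holds.

\noindent{\bf Remark 2:} Condition (a) concerns only the observed data. If the outcome in either arm follows a single index model, as in the working models of \citet{xu}, it holds unless the propensity score is a function of the same index. For a binary outcome, it holds unless the propensity score is a function of the outcome risk in each arm. Distinct indices also replace exclusion restrictions in the two-step models of \citet{escanciano}. Parts (b) and (c) need no index structure. They show that three covariate values suffice generically and that two do not.

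\noindent{\bf Remark 3:} The joint model is falsifiable, because \eqref{eq:Gamma} forces every $3\times3$ minor of $\rho_t(x,y)$ to vanish. Also, both theorems can be applied within levels of a subvector of $X$. For identification, the tilts may therefore depend arbitrarily on that subvector.

\section{Estimation and Inference}\label{sec:est}

The free components of the model are $F$, $g_1$, $\pi_{1,0}$, $\eta_1$, $f_{0,0}$, $f_{1,0}$ and $\xi$. They determine the RCT densities through
\begin{equation}\label{eq:f1}
f_{t,1}(y\mid x)\ \propto\ f_{t,0}(y\mid x)\{u_t(y)+w_t(x)\}e^{-q_t'(y)}.
\end{equation}
Efficiency is defined relative to the submodels obtained by bounded perturbations of the free components.

Let $p(\cdot\mid x)$ be the density of $\tO$ given $X=x$, relative to counting measure for $(R,T,M)$ and $\nu$ for an observed $Y$. Put $\dist(\tP^*,\tP)^2=\int\|p^*(\cdot\mid x)-p(\cdot\mid x)\|^2dF(x)$. Let $\cM_B$ be the set of conditional laws of the form \eqref{eq:f1}, each taken together with its tilts, for which the tilts and the logarithms in (A2) are bounded by $B$. We take $B$ large enough to include the truth.

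\subsection{Influence function and remainder term}

Let $D_t=\I(T=t)$, $I_{t,r}=\I(R=r,T=t,M=1)$ and $e_{t,r}(x)=g_r(x)\pi_{t,r}(x)\eta_1(x,r,t)$. For fixed tilts, \citet[Theorem 1]{xu} show that $\E[\tau(X)]$ has influence function $\upsilon-\Delta$, where $\upsilon=\upsilon_1-\upsilon_0$ and
\begin{align*}
\upsilon_t={}&R\mu_{t,1}(Y)+(1-R)\{D_t\mu_{t,0}(Y)+(1-D_t)\bar\mu_t(Y)\}
+\frac{I_{t,1}\{Y-\mu_{t,1}(Y)\}}{\pi_{t,1}\eta_1(X,1,t)}\\
&+\frac{I_{t,0}}{\eta_1(X,0,t)}\Big[Y-\mu_{t,0}(Y)+\frac{u_t(Y)}{w_t(X)}\{Y-\bar\mu_t(Y)\}\Big].
\end{align*}
We add a term that accounts for learning the tilts. For $\kappa=(\kappa_0,\kappa_1)\in\cH_0^2$, define, on $X=x$,
\begin{align*}
\Lambda_x\kappa&=\sum_{t=0}^1\Big[\frac{I_{t,1}\kappa_t(Y)}{e_{t,1}f_{t,1}(Y\mid x)}-\frac{I_{t,0}\kappa_t(Y)}{e_{t,0}f_{t,0}(Y\mid x)}+\chi_t\,\langle\kappa_t,\omega_t(x,\cdot)\rangle\Big],\\
\chi_t&=\frac{(1-R)(D_t-\pi_{t,0})}{g_0\pi_{t,0}\pi_{1-t,0}}+\frac{I_{t,0}}{e_{t,0}}\Big\{\frac{u_t(Y)}{\mu_{t,0}(u_t)}-1\Big\}.
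\end{align*}
The variable $\Lambda_x\kappa$ has conditional mean zero. It is the conditional influence function of $\sum_t\langle\kappa_t,\Gamma_t\rangle$. Adjoints are marked by $\top$, so that $\langle\Lambda_x^\top U,\kappa\rangle=\E[U\Lambda_x\kappa\mid X=x]$. Put $\Sigma_x=\Lambda_x^\top\Lambda_x$ and $\lambda_x=\Lambda_x^\top\upsilon$.

For a direction $\zeta=(h_0,h_0',h_1,h_1')\in\cH_0^4$, define $\cB_x\zeta\in\cH_0^2$ and $b_x\in\cH_0^4$ by
\begin{align*}
(\cB_x\zeta)_t&=\cC\big[\omega_t(x,\cdot)\{h_t-\bar\mu_t(h_t;x)\}-h_t'\big],\\
\langle b_x,\zeta\rangle&=\sum_{t=0}^1(2t-1)g_0(x)\pi_{1-t,0}(x)\int\{y-\bar\mu_t(Y;x)\}h_t(y)\bar f_t(y\mid x)\,d\nu(y).
\end{align*}
These are the derivatives of $-\Gamma_t$ and $\tau$ with respect to the tilts. Finally, let $\cI=\E[\cB_X^\top\Sigma_X^{-1}\cB_X]$.

\begin{theorem}\label{thm:eif}
Assume (A1)--(A6) and that $\tP$ is nondegenerate. Then $\Sigma_x$ and $\cI$ have bounded inverses, and the functions
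\begin{equation}\label{eq:zeta}
\zeta^\dagger=\cI^{-1}\E\big[b_X+\cB_X^\top\Sigma_X^{-1}\lambda_X\big],\qquad
\kappa_x=\Sigma_x^{-1}(\cB_x\zeta^\dagger-\lambda_x)
\end{equation}
are uniformly bounded. The efficient influence function of the CCCE is
\[
\phi(\tO)=\upsilon(\tO)+\Lambda_X\kappa_X(\tO)-\Delta,
\]
with variance $\E[\phi^2]=\Var(\upsilon)-\E\langle\lambda_X,\Sigma_X^{-1}\lambda_X\rangle+\langle\zeta^\dagger,\cI\zeta^\dagger\rangle$.
\end{theorem}

\noindent{\bf Remark 4:} The last term of the variance is the cost of not knowing the tilts. Computing $\zeta^\dagger$ requires solving a system of Fredholm equations of the second kind in the scalar $y$, whatever the dimension of $X$. No regularization is needed. Lemma~\ref{lem:rem} shows that the associated remainder is quadratic in the estimation errors, including those of the tilts.

\subsection{Modeling and estimation of $\tP$}

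Identification alone does not ensure that a good fit to the data gives good estimates of the tilts. The next theorem shows that no rate of convergence is lost.

\begin{theorem}\label{thm:stab}
Assume (A1)--(A6) and that $\tP$ is nondegenerate. For each $B$ there is $C=C(\tP,B)$ such that all centered $q,q'$ bounded by $B$ satisfy
\begin{equation}\label{eq:stab}
\|q-q_t\|+\|q'-q_t'\|\le C\,\|\Gamma_t(\tP;q,q')\|,\qquad t=0,1.
\end{equation}
Moreover, every $\tP^*\in\cM_B$ with tilts $\xi^*$ satisfies $\|\xi^*-\xi\|\le C\dist(\tP^*,\tP)$.
\end{theorem}

One way to fit the model is to maximize $\sum_i\log p(\tO_i\mid X_i)$ over a subclass of $\cM_B$ that contains the truth. If the subclass has Hellinger bracketing entropy $O(\epsilon^{-\varrho})$ with $\varrho<2$, the maximizer converges in Hellinger distance at rate $n^{-1/(2+\varrho)}$ \citep{wong}. The densities are bounded, so this rate also holds for $\dist$. It is $o(n^{-1/4})$.

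For example, suppose $X$ is bounded. Take the tilts to be Lipschitz, the logits of $g_1$, $\pi_{1,0}$ and $\eta_1$ to be sums of Lipschitz functions of single coordinates, and $\log f_{t,0}$ to be a $C^2$ function of $y$ and a linear index of $x$, all with bounded norms. Then $\varrho=1$, and both $\tP$ and the tilts are estimated at rate $n^{-1/3}$.

\subsection{Estimation of the CCCE and asymptotic properties}

Divide the sample into a fixed number $K\ge2$ of nearly equal folds. For fold $k$, fit $\widehat P^{(-k)}\in\cM_B$ on the other folds. Compute $\widehat\zeta^\dagger$ and $\widehat\kappa_x$ from \eqref{eq:zeta} under this fit, replacing every expectation over $X$, including the one in $\cI$, by the average over the covariates in fold $k$. If $\widehat\cI$ is not invertible, set $\widehat\zeta^\dagger=0$. For $i$ in fold $k$ let $\widehat U_i=\widehat\upsilon(\tO_i)+\widehat\Lambda_{X_i}\widehat\kappa_{X_i}(\tO_i)$, and put
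\[
\widehat\Delta=\frac1n\sum_{i=1}^n\widehat U_i .
\]

\begin{theorem}\label{thm:clt}
Assume (A1)--(A6), that $\tP$ is nondegenerate, and that $\dist(\widehat P^{(-k)},\tP)=o_p(n^{-1/4})$ for each $k$. Then
\[
\sqrt n(\widehat\Delta-\Delta)=\frac1{\sqrt n}\sum_{i=1}^n\phi(\tO_i)+o_p(1)\ \xrightarrow{D}\ \mathcal N(0,\E[\phi^2]),
\]
and the sample variance of the $\widehat U_i$ is consistent for $\E[\phi^2]$.

The same conclusions hold for $\langle b,\xi\rangle$, for any bounded $b\in\cH_0^4$, on taking $\upsilon=\langle b,\xi\rangle$, $b_x=b$ and $\lambda_x=0$. The asymptotic variance is then $\langle b,\cI^{-1}b\rangle$.
\end{theorem}

The second part gives Wald tests of $q_t=0$ that are valid for any $q_t'$, and tests of $q_t'=0$ that are valid for any $q_t$. Neither null hypothesis is excluded by nondegeneracy, since Theorem~\ref{thm:id}(a) places no condition on the tilts.

The condition on $V_t$ cannot be dropped. When it fails, we encounter the slow rates known from parametric models with singular information \citep{rotnitzky}.

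\begin{theorem}\label{thm:lower}
Assume (A1)--(A6). Suppose that, for some $t$, $V_t$ is constant and $q_t$ is monotone and nonconstant. Then there are $B,c>0$ and laws $\tP_n\in\cM_B$ converging to $\tP$ with the following property. For all large $n$, every estimator misses the CCCE by at least $cn^{-1/4}$, with probability at least $1/4$, under $\tP$ or under $\tP_n$.
\end{theorem}

Appendices~\ref{app:stab} and~\ref{app:est} prove the results of this section.

\section{Alternative Assumptions}\label{sec:alt}

\subsection{Tilts of known shape}

If the two models of \citet{xu} are adopted as they stand, covariates are not needed at all.

\begin{theorem}\label{thm:known}
Assume (A1)--(A6) with $q_t=\gamma_ts_t$ and $q_t'=\gamma_t's_t$, where $s_t$ is known, bounded and centered, and the support of $s_t(Y)$ has at least four points. The only other coefficients that can be compatible are $(-\gamma_t,\gamma_t'-\gamma_t)$. For $\gamma_t\ne0$, they are compatible if and only if
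\begin{equation}\label{eq:swap}
\{\pi_{1-t,0}(x)/\pi_{t,0}(x)\}^2=\mu_{t,0}(e^{\gamma_ts_t};x)\,\mu_{t,0}(e^{-\gamma_ts_t};x)\qquad\text{for almost every }x.
\end{equation}
Thus $|\gamma_t|$ is always identified. The pair $(\gamma_t,\gamma_t')$ is identified if the sign of $\gamma_t$ is known, or if $\pi_{t,0}(X)\ge1/2$ with positive probability.
\end{theorem}

The last condition always holds for at least one of the two treatments.

\subsection{Interactions}

Theorem~\ref{thm:stab} also controls the effect of violating (A4) and (A6).

\begin{corollary}\label{cor:int}
Let $\tP$ satisfy (A1)--(A6) and be nondegenerate. Consider another full data law with the same $F$, with observed law $\tP^*$ and CCCE $\Delta^*$. Suppose it satisfies (A1)--(A6), except that its tilts are $q_t^*(y)+r_t(x,y)$ and $q_t'^{\,*}(y)+r_t'(x,y)$. If these four functions and the logarithms in (A2) are bounded by $B$, then
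\[
|\Delta^*-\Delta|\le C(\tP,B)\Big\{\dist(\tP^*,\tP)+\sum_{t=0}^1\big(\|r_t\|+\|r_t'\|\big)\Big\}.
\]
\end{corollary}

Taking $\tP^*=\tP$ shows that allowing interactions of size $\delta$ enlarges the identified point to a set of diameter $O(\delta)$. A sensitivity analysis can therefore concern the interactions alone, with the main effects learned from the data.

\section{Discussion}\label{sec:disc}

Two sensitivity models that separately place no restriction on the observed data jointly form a testable model. Outside the exceptional cases described above, this model separates confounding from nonignorable consent and permits efficient estimation of the CCCE.

The assumptions are substantive. Additivity is required on the logistic scale for both decisions, and a good fit does not prove that it holds. Information about $q_t$ comes from the difference between the arms in the association of $X$ and $Y$. It will be weak when covariates barely affect treatment choice. Our constants and normal approximations are not uniform as $\tP$ approaches degeneracy. We have not studied finite-sample performance, and intervals may be wide in cohorts of a few hundred patients. We have also retained the assumption that outcomes are missing at random.

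Theorems~\ref{thm:set}, \ref{thm:id} and~\ref{thm:known} use only two successive selection stages. They apply to a survey with two calls by letting the first call play the role of the RCT and the second the role of choosing $t$. In that setting they give identification when the outcome has different effects on response at the two calls.

\clearpage
\appendix
\noindent{\bf\Large Appendix}

Appendix~\ref{app:id} treats identification, Appendix~\ref{app:stab} stability, Appendix~\ref{app:est} estimation, and Appendix~\ref{app:alt} the results of Section~\ref{sec:alt}. When $t$ is fixed we drop it, writing $\pi=\pi_{t,0}$, $f_r=f_{t,r}$, $\mu_r=\mu_{t,r}$, and so on. The true pair is then $(q,q')$, and stars mark an alternative. We write $Q_x$ for the law of $Y(t)$ given $(X=x,R=0)$. Variances and covariances of functions of $X$ are taken under $F$.

\section{Proofs of the Identification Results}\label{app:id}

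\subsection{Compatible tilts}

\begin{lemma}\label{lem:compat}
Suppose $\tP$ is generated under (A1)--(A3) and (A5). It is generated by a full data law satisfying (A1)--(A6) with given tilts if and only if the pair of tilts for each treatment is compatible.
\end{lemma}

\textbf{Proof.} Under (A4), the density of $Q_x$ is $\pi f_0+(1-\pi)\bar f=\pi f_0(u+w)/w$. Under (A3), the density of $Y(t)$ given $(X,R=1)$ is $f_1$. Thus (A6) is equivalent to \eqref{eq:f1}, that is, to $\Gamma_t=0$.

Conversely, retain the law of $(X,R,T)$. Given these variables, draw $Y(0)$, $Y(1)$ and $M$ independently. Let $M=1$ with probability $\eta_1$. Let $Y(t)$ have density $f_{t,1}$ if $R=1$, density $f_{t,0}$ if $(R,T)=(0,t)$, and the tilted density $\bar f_t$ otherwise. This law generates $\tP$ and satisfies (A1)--(A6). \qed

The proofs below use the residual
\[
\varepsilon=D\,u(Y)-(1-D)\,w(X).
\]
For any function $\Phi$,
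\begin{equation}\label{eq:eps}
\E[\Phi(\varepsilon)\mid X=x,R=0]=\pi\mu_0\{\Phi(u)\}+(1-\pi)\Phi(-w)=\int\frac{w\,\Phi(u)+u\,\Phi(-w)}{u+w}\,dQ_x .
\end{equation}
In particular, $\varepsilon$ has conditional mean zero and conditional second moment $V(x)$. Let $N(z;x)=\int(u-z)^{-1}dQ_x$. If $z\notin J$ and $w(x)+z\ne0$, the identity $w(w+z)-u(u-z)=(u+w)(w+z-u)$ and \eqref{eq:eps} give
\begin{equation}\label{eq:G}
G(z;x):=\E[(\varepsilon-z)^{-1}\mid X=x,R=0]=\frac{w(x)N(z;x)-1}{w(x)+z}.
\end{equation}
Hence $G(z;x)=c$ if and only if
\begin{equation}\label{eq:exc2}
w(x)\{N(z;x)-c\}=1+cz,
\end{equation}
which is \eqref{eq:exc} when $(z,c)$ is admissible.

\subsection{Proof of Theorem~\ref{thm:set}}

Let $u^*=e^{q^*}$ and $w^*=w(\cdot\,;q^*)$. By \eqref{eq:Gamma}, $q^*$ belongs to a compatible pair if and only if $\log(u^*+w^*)-\log\rho$ is additive. The second member of the pair is then determined.

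Write $u_j=u(y_j)$ and $w_j=w(x_j)$. The cross ratio of $u_1,u_2,-w_1,-w_2$ is
\begin{equation}\label{eq:cr}
\frac{(u_1+w_1)(u_2+w_2)}{(u_1+w_2)(u_2+w_1)}=1+\frac{(u_1-u_2)(w_2-w_1)}{(u_1+w_2)(u_2+w_1)} .
\end{equation}
The left side is unchanged if an additive function is added to $\log(u+w)$. It follows that $\log(u+w)$ is additive exactly when $u$ or $w$ is constant. Applying this to $(u,w)$ and to $(u^*,w^*)$ proves (i).

For (ii), both $u$ and $w$ are nonconstant.

\textbf{STEP 1. A compatible tilt is a M\"obius transform of the true one.} Let $q^*$ be compatible. Then $(u^*+w^*)/(u+w)$ equals a function of $x$ times a function of $y$ on a set of full product measure. By Fubini's theorem, choose $x_1,x_2$ with $w_1\neq w_2$ whose sections of this set have full measure. In both sections choose $y_1,y_2$ with $u_1\ne u_2$ whose own sections have full measure.

The starred and unstarred cross ratios at these points agree and differ from one, so the four starred values are distinct. Let $\Phi$ be the real M\"obius map sending $(u_1,-w_1,-w_2)$ to $(u_1^*,-w_1^*,-w_2^*)$. M\"obius maps preserve cross ratios, and a point is determined by its cross ratio with three distinct points. Hence $u^*(y)=\Phi(u(y))$ for almost every $y$, including $y_2$. Using $(u_1,u_2,-w_1)$ as the three points gives $-w^*(x)=\Phi(-w(x))$ for almost every $x$. The definition of $w^*$ now reads
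\begin{equation}\label{eq:mean0}
\E[\Phi(\varepsilon)\mid X,R=0]=0 .
\end{equation}

\textbf{STEP 2. Necessity.} If $\Phi$ is affine, \eqref{eq:mean0} forces its intercept to vanish, and $q^*=q$ by centering. Otherwise $\Phi(v)=\ell\{(v-z)^{-1}-c\}$ with $\ell\neq0$, and
\begin{equation}\label{eq:factor}
u^*+w^*=\Phi(u)-\Phi(-w)=\frac{\ell\,(u+w)}{(u-z)(w+z)} .
\end{equation}
Both $u+w$ and $u^*+w^*$ lie between positive constants. Thus each of $u-z$ and $w+z$ has one sign and is bounded away from zero. In particular $z\notin J$.

The map $\Phi$ is monotone on $J$, and $\Phi(u)$ is positive and bounded away from zero, so $\Phi>0$ on $J$. Therefore $(v-z)^{-1}\ne c$ on $J$ and $N(z;x)\ne c$. Equation \eqref{eq:mean0} gives \eqref{eq:exc2}, which also shows that $1+cz\ne0$. Finally, \eqref{eq:factor} and \eqref{eq:Gamma} give the stated consent tilt.

\textbf{STEP 3. Sufficiency.} Let $(z,c)$ be admissible and satisfy \eqref{eq:exc2}. Then
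\[
(w+z)(N-c)=1+zN=\int\frac{u}{u-z}\,dQ_x\ne0 ,
\]
so $w+z\neq0$ and $G(z;x)=c$. Define $\Phi$ as in Step 2, choosing $\ell$ so that $\Phi>0$ on $J$ and $q^*=\log\Phi(u)$ is centered. Then \eqref{eq:mean0} holds, which says that $w^*=-\Phi(-w)$. Hence \eqref{eq:factor} holds and the stated pair is compatible. It differs from the true pair because $\log|u-z|$ is not constant.

\textbf{STEP 4. Finiteness.} Let $J'$ be the smallest closed interval containing the essential range of $-w$. Both $J$ and $J'$ have positive length. If $\|q^*\|_\infty\le B$, then $(u^*+w^*)/(u+w)\in[1/L,L]$ for some $L=L(\tP,B)$. By \eqref{eq:factor}, the ratio of the essential supremum of $|u-z|$ to its essential infimum is at most $L^2$. The same holds for $|w+z|$. Thus $z$ is at distance at least $\min(|J|,|J'|)/L^2$ from $J\cup J'$. All such $z$ lie in one compact subset of the connected open set $\Omega=(\mathbb C\cup\{\infty\})\setminus(J\cup J')$.

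Define the signed measure $\mathfrak m(A)=\Cov\{w(X),P(\varepsilon\in A\mid X,R=0)\}$, supported on $J\cup J'$. It is not zero, because with $\bar w=\E[w(X)]$,
\[
\mathfrak m\{(-\infty,-\bar w)\}=\E[(w-\bar w)(1-\pi)\I(w>\bar w)]>0 .
\]
Its transform $\int(v-z)^{-1}d\mathfrak m(v)=\Cov\{w(X),G(z;X)\}$ is holomorphic on $\Omega$. The transform is not identically zero, since otherwise its expansion at infinity would show that all moments of $\mathfrak m$ vanish. It therefore has finitely many zeros in the compact set. Every relevant $z$ is such a zero, and $z$ determines $c=G(z;\cdot)$. \qed

\subsection{Proof of Theorem~\ref{thm:id}}

Suppose $\tP$ is degenerate for $t$. By Theorem~\ref{thm:set}, one of the following holds:
\begin{enumerate}
\item some compatible pair has constant $w$;
\item $V$ is constant;
\item \eqref{eq:exc2} holds for an admissible $(z,c)$, and $G(z;\cdot)=c$.
\end{enumerate}

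\emph{Part (a).} Let $\mathcal G_r$ be the completed $\sigma$-field generated by $F_{t,r}(\cdot\mid X)$. We show that in each case $\pi(X)$ is measurable with respect to both $\mathcal G_1$ and $\mathcal G_0$. In case 1, Lemma~\ref{lem:compat} lets us treat the pair in question as the true one.

By (A6), $Q_X$ is $\mathcal G_1$-measurable. In each case it follows that $w(X)$ is $\mathcal G_1$-measurable. So is $\pi(X)=\int w(X)\{u+w(X)\}^{-1}dQ_X$.

For $\mathcal G_0$, put $\theta=\pi/(1-\pi)$ and $\bar u=\mu_0(u)$, so that $w=\theta\bar u$. In case 1, $\theta$ is a constant multiple of $1/\bar u$. In cases 2 and 3, the middle expression in \eqref{eq:eps} gives, respectively,
\[
\bar u^2\theta^2+\{\mu_0(u^2)-V\}\theta-V=0,\qquad
a\bar u\,\theta^2+(az-c\bar u)\theta-(1+cz)=0,
\]
where $a=\mu_0\{(u-z)^{-1}\}-c$. By admissibility and \eqref{eq:exc2}, $a$ has the sign of $1+cz$. In each quadratic the leading and constant coefficients therefore have opposite signs, so $\theta$ is its unique positive root. The coefficients are $\mathcal G_0$-measurable, and hence so is $\theta$.

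\emph{Part (b).} Since $u$ is nonconstant, either $w$ is constant or Theorem~\ref{thm:set}(ii) applies. Degeneracy thus requires $\log w$ to have one of the forms
\[
c,\qquad c-\log\int u\,dQ_x,\qquad \log|1+cz|-\log|N(z;x)-c| .
\]
None of these families depends on $\beta$. Each is a locally Lipschitz image in $L_2(F)$ of $\mathbb R$ or of the admissible set, which is open in $\mathbb R^2$. The vector $\beta$ is the least squares coefficient of $\log w-\varphi_0$ on $\varphi_1,\dots,\varphi_m$, and so is a Lipschitz function of $\log w$. The degenerate values of $\beta$ therefore lie in a set of Hausdorff dimension at most two, which is null in $\mathbb R^m$.

\emph{Part (c).} The point $(z,c)=(0,0)$ is admissible, and the right side of \eqref{eq:exc} is positive there. Its derivatives at that point are $\int u^{-2}dQ_x$ in $z$ and $-1$ in $c$. By assumption these are linearly independent vectors in $\mathbb R^2$. By the inverse function theorem, \eqref{eq:exc} is solvable for an open set of $w$. Remove the constant $w$ from this set and apply Theorem~\ref{thm:set}(ii). \qed

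\section{Proof of Stability}\label{app:stab}

\subsection{Two lemmas}

\begin{lemma}\label{lem:inj}
Suppose neither $w_t$ nor $V_t$ is constant. If $\zeta\in\cH_0^4$ and $(\cB_x\zeta)_t=0$ for almost every $x$, then $h_t=h_t'=0$.
\end{lemma}

\textbf{Proof.} Put $\dot u=uh$ and $\dot w=w\bar\mu(h)$. The hypothesis says that
\[
\dot u(y)+\dot w(x)=\{u(y)+w(x)\}\{\alpha(x)+h'(y)\}
\]
for a bounded function $\alpha$. Center in both variables, marking centered functions by $\circ$. This gives $u^\circ(y)\alpha^\circ(x)+h'(y)w^\circ(x)=0$. Multiplying by $w^\circ$ and integrating over $x$ shows that $h'=c_2u^\circ$ for a constant $c_2$.

If $u$ is constant, then $h'=0$ and $\dot u$ is constant, so $h=0$. Otherwise $\alpha^\circ=-c_2w^\circ$, and $\dot u+\dot w=c_2(u^2-w^2)+c_1(u+w)$ for some $c_1$. Separating variables gives $\dot u=\Phi(u)$ and $-\dot w=\Phi(-w)$, where $\Phi(v)=c_2v^2+c_1v+c_0$. By construction $\pi\mu_0(\dot u)=(1-\pi)\dot w$, so \eqref{eq:eps} gives $c_2V(x)+c_0=0$. Hence $c_2=c_0=0$. Then $h'=0$ and $h=c_1$, which is zero by centering. \qed

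Call an operator between powers of $\cH$ \emph{standard} if it is given as
\[
(Ah)(y)=a(y)h(y)+\int k(y,y')h(y')\,d\nu(y'),
\]
with a bounded matrix-valued \emph{multiplier} $a$ and a bounded \emph{kernel} $k$. We regard the multiplier as part of the data. Together with the operator, it determines the kernel. Put $|A|_\infty=\|a\|_\infty+\|k\|_\infty$ and $|A|_2=\|a\|_{L_2(\nu)}+\|k\|_{L_2(\nu\times\nu)}$.

Sums, adjoints, products and bounded averages of standard operators are standard, and the multipliers combine by the same operations. Up to constants depending on the matrix dimensions, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:alg}
|AA'|_\infty\lesssim|A|_\infty|A'|_\infty,\qquad |AA'|_2\lesssim\min\{|A|_\infty|A'|_2,\ |A|_2|A'|_\infty\}.
\end{equation}
The same bounds hold with a function $h$ and its $L_\infty$ and $L_2$ norms in place of $A'$.

Let $\cE=\mathrm{Id}-\cC$ be componentwise averaging, with multiplier zero. We extend operators on centered functions by zero on constants. The inverse of such an operator $A$ on centered functions is $(A+\cE)^{-1}-\cE$.

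\begin{lemma}\label{lem:op}
Fix $L$, and consider square standard operators with $|A|_\infty\le L$ and $\|a^{-1}\|_\infty\le L$.
\begin{enumerate}
\item[(a)] If $A$ is injective, it is invertible. Moreover, there are $\epsilon,C>0$ such that every operator $A'$ in this class with $|A'-A|_2\le\epsilon$ is invertible, with $\|A'^{-1}\|_{\rm op}\le C$.
\item[(b)] On the subclass where $\|A^{-1}\|_{\rm op}\le L$, the inverse is standard with multiplier $a^{-1}$, $|A^{-1}|_\infty$ is uniformly bounded, and inversion is Lipschitz in $|\cdot|_2$.
\end{enumerate}
\end{lemma}

\textbf{Proof.} Write $A=a+\cK$. For (a), $a^{-1}A=\mathrm{Id}+a^{-1}\cK$ is an injective compact perturbation of the identity, so it is invertible by the Fredholm alternative. Its Hilbert--Schmidt distance from $a'^{-1}A'$ is $O(|A'-A|_2)$. A Neumann series gives the claim.

For (b), use
\[
A^{-1}=a^{-1}-a^{-1}\cK a^{-1}+a^{-1}\cK A^{-1}\cK a^{-1}.
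\]
The operator $\cK A^{-1}\cK$ has kernel $\int k(y,v)\{A^{-1}k(\cdot,y')\}(v)\,d\nu(v)$, which is uniformly bounded by Cauchy--Schwarz. The Lipschitz property follows from $A^{-1}-A'^{-1}=A^{-1}(A'-A)A'^{-1}$ and \eqref{eq:alg}. \qed

We also use the following bound on the least eigenvalue. For any random variable $\omega\in[0,1]$,
\begin{equation}\label{eq:eig}
\E\big[(\omega,-1)^\top(\omega,-1)\big]\ \succeq\ \tfrac12\Var(\omega)\,\mathrm{Id},
\end{equation}
because the matrix has determinant $\Var(\omega)$ and trace at most two.

\subsection{Proof of Theorem~\ref{thm:stab}}

Fix $t$. In Steps 1 and 2, write $\xi=(q,q')$ and restrict $\cB_x$ to its block for $t$. If \eqref{eq:stab} fails, there are centered pairs $\xi_n=(q_n,q_n')\ne\xi$, bounded by $B$, with
\begin{equation}\label{eq:contra}
\|\Gamma(\tP;\xi_n)\|\,/\,\|\xi_n-\xi\|\to0 .
\end{equation}
In particular $\Gamma(\tP;\xi_n)\to0$. We pass to subsequences freely.

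\textbf{STEP 1. Convergence of $\xi_n$ to $\xi$.} We may assume that $u_n=e^{q_n}$ converges weakly in $\cH$ to some $u_\infty$ with values in $[e^{-B},e^B]$. Then $w(\cdot\,;q_n)$ converges pointwise and boundedly to $w_\infty=w(\cdot\,;\log u_\infty)$. Hence, in $L_2(F\times\nu)$,
\begin{equation}\label{eq:approx}
\log\{u_n(y)+w_\infty(x)\}-q_n'(y)=\log\rho(x,y)+\alpha_n(x)+o(1)
\end{equation}
with uniformly bounded $\alpha_n$.

Suppose $w_\infty$ is constant. Additive functions form a closed subspace, so $\log\rho$ is additive. By Theorem~\ref{thm:set}(i), $\cC\log u_\infty$ is compatible and thus equals $q$. Then $w$ is constant, contrary to nondegeneracy.

So $w_\infty$ is nonconstant. The function $H(v)=\Cov\{w_\infty,\log(v+w_\infty)\}$ has continuous derivative $\Cov\{w_\infty,(v+w_\infty)^{-1}\}<0$, and so has a Lipschitz inverse on $[e^{-B},e^B]$. Taking covariances with $w_\infty(X)$ in \eqref{eq:approx} gives, in $\cH$,
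\[
H(u_n(y))=\Cov\{w_\infty(X),\log\rho(X,y)\}+\Cov(w_\infty,\alpha_n)+o(1).
\]
The constants $\Cov(w_\infty,\alpha_n)$ converge along a subsequence. Thus $u_n$ converges strongly, and so does $q_n$. Centering \eqref{eq:approx} in $y$ shows that $q_n'$ also converges. The limit pair is bounded and compatible, so it equals $\xi$.

\textbf{STEP 2. A local lower bound.} Let $\cB_{n,x}$ be the average over $s\in[0,1]$ of $\cB_x$ evaluated at the tilts $\xi+s(\xi_n-\xi)$, with $\tP$ fixed. Since $\Gamma(\tP;\xi)=0$, we have $\Gamma(\tP;\xi_n)(x,\cdot)=-\cB_{n,x}(\xi_n-\xi)$. Put
\[
A_n=\E[\cB_{n,X}^\top\cB_{n,X}]+\cE,\qquad A=\E[\cB_X^\top\cB_X]+\cE .
\]
These operators are standard and uniformly bounded in $|\cdot|_\infty$. Step 1 gives $|A_n-A|_2\to0$, and Lemma~\ref{lem:inj} shows that $A$ is injective.

The multiplier of $\cB_{n,x}$ is $(\omega_n,-1)$, where
\[
\omega_n(x,y)=\int_0^1\frac{u_{n,s}(y)}{u_{n,s}(y)+w_{n,s}(x)}\,ds
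\]
and $u_{n,s},w_{n,s}$ correspond to the intermediate tilts. By (A2), $\sup_s\|w_{n,s}-w\|_\infty\lesssim\|q_n-q\|\to0$. For each $y$, therefore, $\omega_n(x,y)$ differs by a uniformly vanishing amount from a decreasing function of $w(x)$ whose slope is bounded away from zero, uniformly in $y$ and $n$. Since $\Var(w)>0$, the variance of $\omega_n(X,y)$ is bounded away from zero, uniformly in $y$, for large $n$. The same is true of $\omega(X,y)$.

By \eqref{eq:eig}, the multipliers of $A_n$ and $A$ have uniformly bounded inverses. Lemma~\ref{lem:op}(a) now bounds $\|A_n^{-1}\|_{\rm op}$. As $A_n$ is positive and self-adjoint,
\[
\|\Gamma(\tP;\xi_n)\|^2=\langle\xi_n-\xi,A_n(\xi_n-\xi)\rangle\gtrsim\|\xi_n-\xi\|^2,
\]
contradicting \eqref{eq:contra}. This proves \eqref{eq:stab}.

\textbf{STEP 3. The second claim.} Under the bounds defining $\cM_B$, the quantities $\pi_{t,0}(x)$ and $f_{t,r}(\cdot\mid x)$ are Lipschitz functions of $p(\cdot\mid x)$ in $L_2$. So is $\Gamma_t(x,\cdot)$. Since $\Gamma_t(\tP^*;\xi^*)=0$, we obtain $\|\Gamma_t(\tP;\xi^*)\|\lesssim\dist(\tP^*,\tP)$. Now apply \eqref{eq:stab}. \qed

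\section{Proofs for Estimation and Inference}\label{app:est}

\subsection{Derivatives and second-order remainder}

Fix $x$, and regard $\tau$ and $\Gamma=(\Gamma_0,\Gamma_1)$ as functions of $p=p(\cdot\mid x)$ and $\xi$, without imposing $\Gamma=0$. For bounded directions $(\dot p,\zeta)$ with $\int\dot p=0$, and $\kappa\in\cH_0^2$, their derivatives satisfy
\begin{equation}\label{eq:der}
\dot\tau=\int\upsilon\,\dot p+\langle b_x,\zeta\rangle,\qquad
\langle\kappa,\dot\Gamma\rangle=\int(\Lambda_x\kappa)\,\dot p-\langle\kappa,\cB_x\zeta\rangle .
\end{equation}
To verify this, first hold $\xi$ fixed. The derivatives of $g_r$, $\pi_{t,0}$ and $\mu_{t,r}(h)$ are the integrals against $\dot p$ of
\[
\I(R=r),\qquad (1-R)(D_t-\pi_{t,0})/g_0,\qquad I_{t,r}\{h(Y)-\mu_{t,r}(h)\}/e_{t,r}.
\]
The chain rule applied to \eqref{eq:tau} gives $\int\upsilon\dot p$, and applied to $\log w_t$ it gives $\int\chi_t\dot p$. Since $\kappa_t$ is centered, $\langle\kappa_t,\log f_{t,r}\rangle$ has derivative $\int I_{t,r}\kappa_t\dot p/(e_{t,r}f_{t,r})$. Likewise $-\langle\kappa_t,\log(u_t+w_t)\rangle$ has derivative $\langle\kappa_t,\omega_t\rangle\int\chi_t\dot p$.

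Next hold $p$ fixed. The derivative of $\bar\mu_t(Y)$ is the covariance of $Y$ and $h_t(Y)$ under $\bar f_t$. The derivative of $\log(u_t+w_t)$ is $\omega_t\{h_t-\bar\mu_t(h_t)\}+\bar\mu_t(h_t)$. This proves \eqref{eq:der}. Note also that $\E[\upsilon\mid X]=\tau(X)$.

\begin{lemma}\label{lem:rem}
Let $\tP^*\in\cM_B$, mark quantities computed from it by a star, and put $\delta(x)^2=\|p^*(\cdot\mid x)-p(\cdot\mid x)\|^2+\|\xi^*-\xi\|^2$. For every bounded $\kappa\in\cH_0^2$,
\[
\Big|\E[\upsilon^*+\Lambda_x^*\kappa\mid X=x]-\tau(x)-\big\langle(\cB_x^*)^\top\kappa-b_x^*,\ \xi-\xi^*\big\rangle\Big|\le C(1+\|\kappa\|_\infty)\,\delta(x)^2,
\]
where $C$ does not depend on $x$, $\kappa$ or $\tP^*$.
\end{lemma}

\textbf{Proof.} Consider $\tau+\langle\kappa,\Gamma\rangle$ along the line segment from $(p^*,\xi^*)$ to $(p,\xi)$. Its endpoint values are $\tau^*(x)$ and $\tau(x)$, because $\Gamma$ vanishes at both ends. By \eqref{eq:der}, its initial derivative is
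\[
\E[\upsilon^*+\Lambda^*_x\kappa\mid X=x]-\tau^*(x)+\big\langle b_x^*-(\cB_x^*)^\top\kappa,\ \xi-\xi^*\big\rangle .
\]
The function is built from finitely many integrals, sums, products, quotients, logarithms and exponentials. Along the segment all arguments are bounded, and all denominators and arguments of logarithms are bounded away from zero. Each term of the second derivative is therefore an integral of a product of two increments, with a coefficient of order $1+\|\kappa\|_\infty$. Cauchy--Schwarz and Taylor's theorem give the bound. \qed

\subsection{Proof of Theorem~\ref{thm:eif}}

\textbf{STEP 1. Existence and boundedness.} For a function $U$ of the data, let $U_{t,r}(y)$ be its value at $(x,r,t,M=1,y)$. Then
\begin{equation}\label{eq:adj}
(\Lambda_x^\top U)_t=\cC\big[U_{t,1}-U_{t,0}+\omega_t(x,\cdot)\,\E(\chi_tU\mid X=x)\big].
\end{equation}
It follows that $\lambda_x$ is bounded and that $\Sigma_x$ is standard, uniformly in $x$. The multiplier of $\Sigma_x$ is diagonal, with entries $\sigma_t=(e_{t,1}f_{t,1})^{-1}+(e_{t,0}f_{t,0})^{-1}$. Retaining only the event $R=1$ gives
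\[
\langle\kappa,\Sigma_x\kappa\rangle\ge\sum_t\int\frac{\kappa_t^2}{e_{t,1}f_{t,1}}\,d\nu\gtrsim\|\kappa\|^2 .
\]
By Lemma~\ref{lem:op}(b), $\Sigma_x^{-1}$ is standard, with bounds that are uniform over $x$ and over $\cM_B$.

Thus $\cI$ is standard. Its multiplier is block diagonal, with blocks $\E[\sigma_t^{-1}(\omega_t,-1)^\top(\omega_t,-1)]$. The function $\omega_t$ is decreasing in $w_t$ with slope bounded away from zero. By \eqref{eq:eig}, the least eigenvalue of the multiplier is therefore at least a constant times $\min_t\Var(w_t)$. Also $\langle\zeta,\cI\zeta\rangle\gtrsim\E\|\cB_X\zeta\|^2$, so $\cI+\cE$ is injective by Lemma~\ref{lem:inj}. Lemma~\ref{lem:op} shows that $\cI^{-1}$ exists and is standard. Hence $\zeta^\dagger$ and $\kappa_x$ are uniformly bounded. Definition \eqref{eq:zeta} gives
\begin{equation}\label{eq:two}
\E[\cB_X^\top\kappa_X]=\E[b_X],\qquad \Lambda_x^\top\phi=\lambda_x+\Sigma_x\kappa_x=\cB_x\zeta^\dagger .
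\end{equation}

\textbf{STEP 2. $\phi$ is a gradient.} Take a submodel with score $S$, along which the tilts move in direction $\zeta$. Differentiating $\Gamma=0$ by \eqref{eq:der} gives $\Lambda_x^\top S=\cB_x\zeta$. By \eqref{eq:der} and \eqref{eq:two}, the derivative of $\Delta=\E[\tau(X)]$ is
\[
\E[\upsilon S]+\E\langle b_X,\zeta\rangle=\E[\upsilon S]+\E\langle\kappa_X,\Lambda_X^\top S\rangle=\E[\phi S].
\]

\textbf{STEP 3. $\phi$ is a score.} Decompose $\phi$ into its martingale differences along $X,R,T,M,Y$. These are bounded. The difference for $T$ vanishes on $R=1$, because $\E[\phi\mid X,R=1,T]=\mu_{1,1}(Y)-\mu_{0,1}(Y)-\Delta$.

Perturb $F$, $g_1$, $\pi_{1,0}$, $\eta_1$ and $f_{t,0}$ with scores equal to the corresponding differences, and perturb $\xi$ in direction $\zeta^\dagger$. The resulting score $S$ satisfies $S-\phi=\sum_tI_{t,1}j_t(X,Y)$, where $\mu_{t,1}(j_t;X)=0$. Step 2 and \eqref{eq:two} give $\Lambda_x^\top(S-\phi)=0$. By \eqref{eq:adj}, $\cC j_t=0$, and hence $j_t=0$. Thus $\phi$ is a gradient in the tangent space, so it is the efficient influence function.

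Finally, $\E[\phi^2]=\Var(\upsilon)+\E\langle\kappa_X,\Sigma_X\kappa_X+2\lambda_X\rangle$. Substituting \eqref{eq:zeta} gives the variance formula. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}

Fix a fold $k$. Let $\Pk$ denote the average over this fold, and define $\delta(x)$ as in Lemma~\ref{lem:rem} with $\tP^*=\widehat P^{(-k)}$. By Theorem~\ref{thm:stab} and Markov's inequality, conditionally on the other folds,
\begin{equation}\label{eq:delta}
\Pk\delta^2=o_p(n^{-1/2}).
\end{equation}

\textbf{STEP 1. The estimated correction.} The operators $\widehat\cB_x$, $\widehat\Sigma_x$ and the functions $\widehat\lambda_x$, $\widehat b_x$ are uniformly bounded in the supremum norms. By their explicit formulas, they lie within $C\delta(x)$ of their true values in $|\cdot|_2$ or $L_2$. Lemma~\ref{lem:op}(b) gives the same conclusions for $\widehat\Sigma_x^{-1}$.

By \eqref{eq:alg}, \eqref{eq:delta} and the law of large numbers for bounded random elements of a Hilbert space, $|\widehat\cI-\cI|_2=o_p(1)$. For the same reasons, the bounded function to which $\widehat\cI^{-1}$ is applied in \eqref{eq:zeta} is consistent in $L_2$.

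As in the preceding proof, the least eigenvalue of the multiplier of $\widehat\cI$ is at least a constant times the smaller of the within-fold variances of $\widehat w_0(X)$ and $\widehat w_1(X)$. These converge in probability to $\Var(w_0)$ and $\Var(w_1)$, which are positive. By Lemma~\ref{lem:op}, with probability tending to one, $\widehat\cI$ is invertible and $\widehat\zeta^\dagger$ and $\widehat\kappa_x$ are bounded by a fixed constant. We work on this event. The same lemma gives
\begin{equation}\label{eq:kap}
\|\widehat\zeta^\dagger-\zeta^\dagger\|=o_p(1),\qquad \|\widehat\kappa_x-\kappa_x\|\lesssim\delta(x)+\|\widehat\zeta^\dagger-\zeta^\dagger\|.
\end{equation}

\textbf{STEP 2. Bias and variance.} Let $\mathcal F_k$ be generated by the other folds and the covariates in fold $k$. All fitted functions, and the event above, are $\mathcal F_k$-measurable. Given $\mathcal F_k$, the observations in fold $k$ are independent with densities $p(\cdot\mid X_i)$.

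Put $U_i=\phi(\tO_i)+\Delta$, which has conditional mean $\tau(X_i)$. By construction, $\Pk[\widehat\cB_X^\top\widehat\kappa_X-\widehat b_X]=0$. The linear term in Lemma~\ref{lem:rem} therefore cancels exactly on averaging, and
\[
\big|\E[\Pk(\widehat U-U)\mid\mathcal F_k]\big|\lesssim\Pk\delta^2=o_p(n^{-1/2}).
\]
By \eqref{eq:kap},
\begin{equation}\label{eq:l2}
\E[\Pk(\widehat U-U)^2\mid\mathcal F_k]\lesssim\Pk\delta^2+\|\widehat\zeta^\dagger-\zeta^\dagger\|^2=o_p(1).
\end{equation}
Hence the conditional variance of $\Pk(\widehat U-U)$ is $o_p(n^{-1})$. Chebyshev's inequality gives $\Pk(\widehat U-U)=o_p(n^{-1/2})$. Summing over folds proves the expansion, and the central limit theorem gives normality. Consistency of the variance estimator follows from \eqref{eq:l2}.

For the functional $\langle b,\xi\rangle$, take $\tau=\upsilon=\langle b,\xi\rangle$. Then \eqref{eq:der} and Lemma~\ref{lem:rem} hold with $b_x=b$, and $\lambda_x=0$. The rest of the argument is unchanged. \qed

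\subsection{Proof of Theorem~\ref{thm:lower}}

Fix the given $t$, and take $h=u-V/u$ and $h'=u$. In the notation of Lemma~\ref{lem:inj}, $\dot u=u^2-V$. Since $\pi\mu_0(u^2)+(1-\pi)w^2=V$, we have $\dot w=V-w^2$. Thus $(\dot u+\dot w)/(u+w)-h'=-w$, which does not depend on $y$. Let $\zeta$ have components $(\cC h,\cC h')$ for treatment $t$ and zero for the other treatment. Then $\cB_x\zeta=0$.

Replace $\xi$ by $\xi+s\zeta$, and keep all other free components fixed. The only observed factor that changes is $f_{t,1}$. By \eqref{eq:f1} and $\cB_x\zeta=0$, it changes by $O(s^2)$ uniformly. The squared Hellinger distance from $\tP$ is therefore $O(s^4)$.

The CCCE changes by $s\E\langle b_X,\zeta\rangle+O(s^2)$. Since $V>0$, $h$ is a strictly increasing function of $u$, and so is monotone and nonconstant in $y$. Its covariance with $Y$ under $\bar f(\cdot\mid x)$ has the same strict sign for every $x$. Hence $\E\langle b_X,\zeta\rangle\ne0$.

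Take $s=\epsilon n^{-1/4}$, with $\epsilon$ small enough that the two $n$-sample laws have total variation distance at most $1/2$. For some $c>0$ and all large $n$, their CCCEs differ by at least $2cn^{-1/4}$. The events that an estimator errs by less than $cn^{-1/4}$ for each of the two values are disjoint. The two error probabilities therefore sum to at least $1/2$. \qed

\section{Proofs under the Alternative Assumptions}\label{app:alt}

\textbf{Proof of Theorem~\ref{thm:known}.} Coefficients $(\gamma_*,\gamma_*')$ are compatible if and only if, for almost every $x$, there is $A(x)>0$ such that
\[
e^{(\gamma_*-\gamma_*')v}+w^*(x)e^{-\gamma_*'v}=A(x)\big\{e^{(\gamma-\gamma')v}+w(x)e^{-\gamma'v}\big\}
\]
for all $v$ in the support of $s(Y)$. A nontrivial linear combination of at most four distinct real exponentials has at most three real zeros, by induction and Rolle's theorem. All coefficients above are positive, so the two sides have the same exponents and coefficients.

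If $\gamma=0$ there is a single exponent, and $(\gamma_*,\gamma_*')=(0,\gamma')$. Otherwise the exponents are matched either in order, which gives the true pair, or in reverse order. The reverse match gives $(\gamma_*,\gamma_*')=(-\gamma,\gamma'-\gamma)$ and holds exactly when $ww^*=1$. This is \eqref{eq:swap}. By the strict Cauchy--Schwarz inequality, the right side of \eqref{eq:swap} exceeds one. Hence \eqref{eq:swap} requires $\pi(X)<1/2$ almost surely. \qed

\textbf{Proof of Corollary~\ref{cor:int}.} After doubling $B$, we may assume that $q_t^*$ and $q_t'^{\,*}$ are centered. The calculation in Lemma~\ref{lem:compat} is pointwise in $x$. Thus \eqref{eq:Gamma} vanishes at $\tP^*$ and the tilts $(q_t^*+r_t,\,q_t'^{\,*}+r_t')$. Formula \eqref{eq:tau}, evaluated at the same arguments, has mean $\Delta^*$.

Under the stated bounds, both expressions are Lipschitz in $L_2$ as functions of $p$ and the tilts. Let $\delta$ denote the quantity in braces in the corollary. Then $\|\Gamma_t(\tP;q_t^*,q_t'^{\,*})\|\lesssim\delta$, and \eqref{eq:stab} gives $\|q_t^*-q_t\|\lesssim\delta$. The Lipschitz property of \eqref{eq:tau} now gives $|\Delta^*-\Delta|\lesssim\delta$. \qed

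\end{document}
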